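# When Is the Three-Term Subspace Independent of the Step Length?

Claude

*Autonomous unpublished manuscript*

Three-term subspace methods take the next direction from the span of the last step and the gradients at its two ends. On a quadratic, this subspace is the same for every nonzero step length. We determine the functions for which all step lengths that give a three-dimensional subspace give the same one. We assume a convex open domain of dimension \(n\ge4\), a locally Lipschitz gradient, and isolated critical points. The functions are then, in a local sense made precise below, the nonlinear scalings of quadratics, the functions with an axis of rotation, and the functions of two linear forms. A corresponding classification holds for \(m\) steps when \(n\ge 2m+2\). Under a rank condition on the Hessian at one point, we also classify the functions for which the step lengths can move the subspace through at most \(j<m\) additional dimensions. For \(j=1\), these are the extended conic functions, the functions of a quadratic and a distance, and one further family.

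## 1. Introduction

Consider the unconstrained problem

\[
\min_{x\in\mathbb R^n} f(x), \tag{1}
\]

with gradient \(g=\nabla f\), and a line search iteration

\[
x_{k+1}=x_k+\alpha_kd_k,\qquad s_k=x_{k+1}-x_k,\qquad g_k=g(x_k). \tag{2}
\]

Yuan and Stoer [1] choose \(d_{k+1}\) in the plane \(\operatorname{Span}\{g_{k+1},s_k\}\). The TCGS method of Yao, Wu, Yang, and Xu [2] works in

\[
\Omega_{k+1}=\operatorname{Span}\{g_{k+1},s_k,g_k\}, \tag{3}
\]

which Andrei [3] had used with a different basis. In [2], the coefficient of \(g_k\) vanishes after an exact line search, so the third vector acts only when the step is inexact.

On a quadratic with Hessian \(A\), that vector removes the dependence on the step entirely: \(\Omega_{k+1}=\operatorname{Span}\{d_k,g_k,Ad_k\}\) for every \(\alpha_k\ne0\). No line search error can change the affine space \(x_{k+1}+\Omega_{k+1}\), or the minimizer of \(f\) on it. This paper asks which other functions have this property.

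Compensation for inexact steps has been studied mainly on quadratics, from Dixon [4] to Ansari-Önnestam and Forsgren [5]. Other work carries properties of quadratics over to larger classes. These include nonlinear scalings \(\Phi(q)\) of a quadratic \(q\) [6, 7], conic functions [8], and extended conic functions \(\Phi(q,\ell)\) with \(\ell\) linear [9]. Conic models are also used in subspace methods [10], and quadratics with a radial regularizer are standard models [11]. These papers start from a class and derive its properties. We prove converse statements, and know of no earlier one for (3).

The nearest geometric result is the fundamental theorem of projective geometry, which applies when the gradients along each line span at most two dimensions. Our condition is weaker, since it holds only modulo the direction of the line. It makes the gradient direction a map that sends lines to planar curves. Timorin [12] studied such maps on two-dimensional domains.

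Section 2 formulates the question, and Section 3 lists the functions that occur. Section 4 proves the two classification theorems, both for locally Lipschitz gradients. Theorem 1 assumes isolated critical points and covers every dimension in which the question is nontrivial. Theorem 2 allows a limited dependence on the step lengths and assumes a rank condition at one point. Section 5 gives consequences and examples.

## 2. Derivation of the Invariance Condition

Let \(U\subset\mathbb R^n\) be nonempty, open, and convex, and let \(f\in C^1(U)\). An *\(m\)-flat* is a set \(\Lambda=x+D\), where \(D\) is a linear subspace of dimension \(m\). For a flat that meets \(U\), put

\[
W(\Lambda)=D+\operatorname{Span}\{g(y):y\in\Lambda\cap U\},\qquad
r_m(f)=\max_{\dim\Lambda=m}\dim W(\Lambda). \tag{4}
\]

We use wedge products to express linear dependence. The condition \(r_1(f)\le3\) says that

\[
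d\wedge g(x)\wedge g(x+\alpha d)\wedge g(x+\alpha'd)=0 \tag{5}
\]

whenever the three points lie in \(U\). Equivalently, for every \(x_k\) and \(d_k\), **all step lengths for which (3) has dimension three give the same subspace**.

To interpret \(r_m\), take \(U=\mathbb R^n\) and fix \(x_0\) and independent directions \(d_0,\dots,d_{m-1}\). The limited memory subspace

\[
\operatorname{Span}\{g_0,\dots,g_m,s_0,\dots,s_{m-1}\}
\]

has dimension at most \(2m+1\). As the step lengths vary, these subspaces together span \(W(\Lambda)\), where \(\Lambda=x_0+\operatorname{Span}\{d_i\}\). Thus \(r_m(f)\le2m+1+j\) means that \(j\) additional dimensions accommodate all step lengths.

It is convenient to work in \(V=\mathbb R^{n+1}\). We identify a vector \(v\in\mathbb R^n\) with \((v,0)\), and write \(\hat x=(x,1)\) for a point. The space

\[
\Sigma(\Lambda)=\operatorname{Span}\{\hat x,\ g(x):x\in\Lambda\cap U\} \tag{6}
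\]

has dimension \(\dim W(\Lambda)+1\).

At a noncritical point, \(N_x=\operatorname{Span}\{\hat x,g(x)\}\) represents the normal line to the level set. A subspace \(K\subset V\) is a *transversal* if \(K\cap N_x\ne\{0\}\) for every noncritical \(x\). By continuity, it suffices to check this on a dense set of such points.

## 3. The Candidate Functions

Below, \(q\) denotes a polynomial of degree at most two, and the \(\ell_i\) are linear forms, possibly zero.

- **\((A_j)\), \(j\ge0\).** On a dense open subset of \(U\), \(g\) is a pointwise linear combination of the gradients of \(q+\ell_0\|x\|^2,\ \ell_1,\dots,\ell_j\), where \(\ell_0\in\operatorname{Span}\{\ell_1,\dots,\ell_j\}\).
- **\((B_j)\), \(j\ge1\).** The same holds with the list \(q,\ \|x-c\|^2,\ \ell_1,\dots,\ell_{j-1}\), for some point \(c\).
- **\((R_m)\).** There is an \(m\)-flat \(c+E\) such that \(x-c\) and \(g(x)\) are dependent modulo \(E\) for all \(x\in U\).
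- **\((L_m)\).** All gradients lie in one subspace of dimension \(m+1\).

In the first two cases, \(f\) is locally a function of the listed functions, on a dense open set. In particular, \((A_0)\) describes the nonlinear scalings of one quadratic. Condition \((R_m)\) says that \(f\) is locally invariant under rotations about \(c+E\). Condition \((L_m)\) says that \(f\) depends on \(m+1\) linear forms.

**Lemma 1.** *Each of \((A_j)\) and \((B_j)\) implies \(r_m(f)\le2m+1+j\) for all \(m\). Each of \((R_m)\) and \((L_m)\) implies \(r_m(f)\le2m+1\). If there is a transversal of dimension at most \(m+1\le n\), then \((R_m)\) or \((L_m)\) holds.*

*Proof.* A violation of one of the bounds is witnessed by finitely many points of a flat \(x_0+D\), and it survives small translations. We may therefore assume that the points lie in any prescribed dense open set.

For \((A_j)\), work modulo \(D\) and the \(j\) vectors \(\nabla\ell_i\). On the flat, the gradient of \(q+\ell_0\|x\|^2\) is then \(\nabla q(x)+2\ell_0(x)x_0\). This is affine in \(x\), so its values span at most \(m+1\) dimensions.

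For \((B_j)\), the values of \(\nabla q\) span at most \(m+1\) dimensions, and \(x-c\equiv x_0-c\) modulo \(D\). For \((R_m)\), the gradients at points off \(c+E\) lie in \(D+\mathbb R(x_0-c)+E\). The case \((L_m)\) is immediate.

Finally, enlarge the transversal \(K\) to dimension \(m+1\). If \(K\subset\mathbb R^n\), it contains every gradient. Otherwise \(K=\mathbb R\hat c\oplus E\) with \(E\subset\mathbb R^n\), and \(s\hat x+tg(x)\in K\) gives \(s(x-c)+tg(x)\in E\). ∎

## 4. Classification Analysis

**Assumption 1.** The gradient \(g\) is locally Lipschitz on \(U\).

**Assumption 2.** The critical points of \(f\) are isolated.

Convexity of \(f\) is not assumed. Under Assumption 1, Rademacher's theorem gives a Hessian \(H_p\) at almost every point \(p\), and it is symmetric wherever it exists.

We begin with two lemmas on transversals. The second is an analogue, for a continuous field of lines, of Lovász's theorem on independent lines [13].

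**Lemma 2.** *If \(K,K'\) are transversals and \(K+K'\ne V\), then \(K\cap K'\) is a transversal.*

*Proof.* For a dense set of noncritical \(x\), we have \(\hat x\notin K+K'\). Then \(N_x\cap(K+K')\) has dimension one, so it equals both \(N_x\cap K\) and \(N_x\cap K'\). ∎

**Lemma 3.** *Let \(F\subset V\) be a subspace, let \(i\ge1\), and suppose \(\dim F+2i\le n+1\). If no sum \(F+N_{x_1}+\dots+N_{x_i}\) is direct, then \(F\) lies in a transversal of dimension at most \(\dim F+i-1\).*

*Proof.* We use induction on \(i\). There is nothing to prove if \(F\) is a transversal, as it is when \(i=1\).

Otherwise, the points with \(N_x\cap F=\{0\}\) form a nonempty open set. For each of them, induction gives a transversal \(K_x\supset F\oplus N_x\) of dimension at most \(\dim F+i\). Choose two such points \(x,y\) with \(\hat y\notin K_x\). The intersection \(K_x\cap K_y\) contains \(F\) and a nonzero vector of \(N_x\). Hence

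\[
\dim(K_x+K_y)\le\dim F+2i-1\le n.
\]

By Lemma 2, the intersection is a transversal. It is a proper subspace of \(K_y\), which gives the bound. ∎

The next fact is the simplest case of the theory of locally dependent operators [14].

**Lemma 4.** *Let \(S,T\) be linear maps with \(\operatorname{rank}S\ge2\) and \(Sd\wedge Td=0\) for all \(d\). Then \(T=\mu S\) for some \(\mu\in\mathbb R\).*

*Proof.* Write \(Td=\mu(d)Sd\) when \(Sd\ne0\). If \(Sd\) and \(Sd'\) are independent, then \(\mu(d)=\mu(d+d')=\mu(d')\). Any other pair can be compared with a common third vector. Thus \(\mu\) is constant, and continuity covers \(\ker S\). ∎

For a nonzero vector \(\gamma\) and a symmetric matrix \(H\), let \(\pi\) be the orthogonal projector onto \(\gamma^\perp\), and define

\[
\nu=\min_{\mu\in\mathbb R}\operatorname{rank}\pi(H-\mu I),\qquad
\omega(d)=d\wedge\gamma\wedge Hd. \tag{7}
\]

Let \(n\ge4\). By Lemma 4, \(\omega\equiv0\) exactly when \(\nu=0\). The condition \(\nu\ge2\) is open in \((\gamma,H)\), because any \(\mu\) giving rank at most one satisfies \(|\mu|\le\|H\|\).

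We write \(\nu_p,\omega_p\) when \((\gamma,H)=(g(p),H_p)\). Differentiating (5) at \(\alpha=0\) gives

\[
\omega_p(x-p)\wedge g(x)=0\qquad\text{for every }x\in U. \tag{8}
\]

Thus, under (5), the Hessian at one point constrains the gradient throughout \(U\).

**Lemma 5.** *Let \(n\ge4\) and \(\nu\ge2\). If a homogeneous polynomial map \(T\) satisfies \(\omega(d)\wedge T(d)=0\) for all \(d\), then*

\[
T(d)=t_1(d)\,d+t_2(d)\,Hd+t_3(d)\,\gamma
\]

*with homogeneous polynomials \(t_i\). In particular, a constant \(T\) is a multiple of \(\gamma\).*

*Proof.* We first show that the coordinates of \(\omega\), or equivalently those of \(\pi d\wedge\pi Hd\), have no common nonconstant factor over \(\mathbb R\).

A linear factor would make them vanish on a hyperplane. On it, \(\pi\) has rank at least \(n-2\ge2\), so Lemma 4 gives \(\pi H=\mu\pi\) there. This contradicts \(\nu\ge2\).

A quadratic factor would make \(\pi d\wedge\pi Hd\) a scalar multiple of a fixed nonzero bivector \(\sigma\). Then \(\pi d\wedge\sigma=0\) for all \(d\), which is impossible because \(\dim\gamma^\perp\ge3\).

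By Cramer's rule, the representation holds with homogeneous rational functions \(t_i\). Each \(t_i\omega\) is polynomial; for example, \(t_1\omega=T\wedge\gamma\wedge Hd\). The reduced denominator of \(t_i\) therefore divides every coordinate of \(\omega\), so it is constant. For constant \(T\), homogeneity forces \(t_1=t_2=0\). ∎

**Lemma 6.** *Let \(n\ge4\). Suppose a smooth function \(\varphi\) satisfies (5) on a ball, and has nonzero gradient and \(\nu\ge2\) at the center. Then, near the center, \(\nabla\varphi(x)\) is a nonzero multiple of \(Ax+b\) for a fixed symmetric \(A\) and a fixed \(b\).*

*Proof.* Put \(\gamma=\nabla\varphi\), \(H=\nabla^2\varphi\), and \(T(d)=D^2\gamma(d,d)\). Shrink the ball so that \(\gamma\ne0\) and \(\nu\ge2\) throughout. Differentiating \(\omega(d)\wedge\gamma(x+td)=0\) twice in \(t\) gives \(\omega(d)\wedge T(d)=0\). By Lemma 5,

\[
T(d)=(a^Td)\,d+(h^Td)\,Hd+(d^TCd)\,\gamma, \tag{9}
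\]

with \(C\) symmetric. The coefficients are the unique solution of a linear system depending smoothly on \(x\), so they are smooth.

*Step 1: \(a=0\).* The map \(T\) is a gradient in \(d\). Symmetry of its Jacobian gives

\[
d\wedge a+Hd\wedge h+2\gamma\wedge Cd=0. \tag{10}
\]

Projecting yields \(\pi d\wedge\pi a+\pi Hd\wedge\pi h=0\). If \(\pi h\ne0\), wedging with \(\pi h\) shows that \(\pi a=-\mu\pi h\) for some \(\mu\). Then \(\pi(H-\mu I)\) has range in \(\mathbb R\pi h\), contrary to \(\nu\ge2\). Hence \(\pi h=0\), and then \(\pi a=0\).

Write \(a=c_1\gamma\) and \(h=c_2\gamma\). By (10), \(2Cd-c_1d-c_2Hd\in\mathbb R\gamma\). By (9),

\[
D^3\varphi(d,d,d)=(\gamma^Td)\bigl(c_1\|d\|^2+c_2d^THd+d^TCd\bigr).
\]

Differentiate in \(x\) along \(e\), and evaluate at \(d\perp\gamma\):

\[
D^4\varphi(d,d,d,e)=\tfrac32(e^THd)\bigl(c_1\|d\|^2+c_2d^THd\bigr).
\]

Let \(S\) be the restriction of \(\pi H\) to \(\gamma^\perp\). The last identity shows that \((c_1\|d\|^2+c_2d^TSd)Sd\) is a gradient field on \(\gamma^\perp\). Since \((d^TSd)Sd\) is a gradient, so is \(c_1\|d\|^2Sd\). Therefore \(c_1\,d\wedge Sd=0\). If \(c_1\ne0\), then \(S\) is scalar and \(\nu\le1\). Thus \(a=0\).

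*Step 2: the gradient direction is affine.* This is the classical differential form of the fundamental theorem of projective geometry. On a smaller ball, put \(Y=\gamma/(v^T\gamma)\) for a suitable fixed \(v\). Then \(v^TY=1\) and \(\operatorname{rank}Y'=\operatorname{rank}\pi H\ge2\). Equation (9) with \(a=0\) becomes

\[
Y''(d,e)=(l^Td)Y'e+(l^Te)Y'd \tag{11}
\]

for a smooth vector field \(l\). There is no term in \(Y\), because \(v\) annihilates \(Y'\) and \(Y''\).

Set \(J(d,e)=\partial_e(l^Td)-(l^Td)(l^Te)\). Equating \(\partial_eY''(d,d)\) with \(\partial_dY''(d,e)\) gives

\[
\bigl(2J(d,e)-J(e,d)\bigr)Y'd=J(d,d)\,Y'e.
\]

The vectors \(Y'd\) and \(Y'e\) are independent for a dense set of pairs. Hence \(2J(d,e)=J(e,d)\) for all pairs, and so \(J=0\).

It follows that \(l=-\nabla\sigma/\sigma\) for a positive function \(\sigma\) with \(\nabla^2\sigma=0\). By (11), \((\sigma Y)''=0\). Therefore \(\gamma=\tau(x)(Ax+b)\) with \(\tau\ne0\).

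*Step 3: \(A\) is symmetric.* Regard \(A-A^T\) as a bivector. Symmetry of \(H\) gives \((A-A^T)\wedge(Ax+b)=0\). Since \(\operatorname{rank}\pi H\ge2\), the vectors \(Ax+b\) span at least three dimensions. This forces \(A=A^T\). ∎

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, \(m\ge1\), and \(n\ge2m+2\). Then \(r_m(f)\le2m+1\) if and only if \(f\) satisfies \((A_0)\), \((R_m)\), or \((L_m)\).*

*Proof.* Lemma 1 gives sufficiency. For necessity, first let \(m=1\), so that (5) and (8) hold.

We shall use the following observation. Let \(p\) be a noncritical density point of a measurable set \(X\), and suppose \(H_p\) exists. For each \(d\ne0\), there are points \(p'=p+t(d+o(1))\) of \(X\) with \(t\downarrow0\), and for them

\[
t^{-2}(p'-p)\wedge g(p)\wedge g(p')\longrightarrow\omega_p(d). \tag{12}
\]

At least one of three cases occurs.

**Case I.** \(\nu_p=0\) almost everywhere.

The pairs \((x,y)\) lying on a common normal line form a null set. Indeed, they lie in the image of the locally Lipschitz map

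\[
(z,s,t)\mapsto\bigl(z+sg(z),\,z+tg(z)\bigr),
\]

and \(n+2<2n\). By Assumption 2, the pairs whose segment contains a critical point also form a null set. By Fubini's theorem, for almost every remaining pair, \(\omega_p\equiv0\) at almost every point \(p\) of the segment.

For such a pair, put \(d=y-x\), and let \(v(t)\) be the projection of \(g(x+td)\) onto \(d^\perp\). On \([0,1]\), the function \(v\) is Lipschitz, never vanishes, and satisfies \(v\wedge v'=0\) almost everywhere. Its direction is therefore constant, so \(N_x\cap N_y\ne\{0\}\).

By continuity, this holds for all noncritical pairs. Lemma 3 with \(F=\{0\}\) and \(i=2\) gives a transversal of dimension one, and Lemma 1 applies.

**Case II.** \(\nu_p=1\) on a set \(X\) of positive measure.

For \(p\in X\), let \(a_p\) span the range of the rank-one map in (7). By (8),

\[
g(x)\in\operatorname{Span}\{x-p,\ g(p),\ a_p\}
\]

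on the dense set where \(\omega_p(x-p)\ne0\). Hence \(K_p=N_p+\mathbb Ra_p\) is a transversal of dimension three.

Take a density point \(p\in X\) and a vector \(d\) with \(\omega_p(d)\ne0\). Then \(d\notin\operatorname{Span}\{g(p),a_p\}\). By (12), there is \(p'\in X\) with \(\hat p'\notin K_p\) and \(N_p\cap N_{p'}=\{0\}\).

The distinct spaces \(K_p\) and \(K_{p'}\) share a nonzero vector of \(N_p\) and a nonzero vector of \(N_{p'}\). Their intersection thus has dimension two, and their sum has dimension \(4<n+1\). By Lemma 2, the intersection is a transversal, and Lemma 1 applies.

**Case III.** \(\nu_p\ge2\) on a set \(X\) of positive measure.

We first show that \(g\) is parallel to a polynomial field. Take a density point \(x_0\in X\). By Lemma 5, there are finitely many vectors \(d_i\) for which the linear system \(\omega_{x_0}(d_i)\wedge v=0\) has rank \(n-1\). By (12) and continuity, there are points \(p_i\in X\) such that the system

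\[
(p_i-x)\wedge g(x)\wedge g(p_i)\wedge v=0
\]

has rank \(n-1\) for all \(x\) near \(x_0\).

Choose such an \(x\) with every \(\omega_{p_i}(x-p_i)\ne0\). By (8), the trivector \((p_i-x)\wedge g(x)\wedge g(p_i)\) is a multiple of \(\omega_{p_i}(x-p_i)\). Hence the system

\[
\omega_{p_i}(x-p_i)\wedge v=0 \tag{13}
\]

also has rank \(n-1\) at this point. Its coefficients are polynomials in \(x\), and \(g(x)\) solves it for every \(x\in U\). The signed maximal minors of \(n-1\) independent rows give a polynomial field \(G\not\equiv0\) with \(g\wedge G=0\) on \(U\).

Now take \(x_1\in X\) with \(G(x_1)\ne0\). Near \(x_1\), we have \(g=\rho G\) with \(\rho\) Lipschitz and nonzero. Wherever the Hessian exists,

\[
H_x=\rho G'+G\nabla\rho^T. \tag{14}
\]

Its symmetry shows that \(G\) satisfies the Frobenius integrability condition almost everywhere near \(x_1\), hence identically. So there is a smooth \(\varphi\) near \(x_1\) whose gradient is a nonzero multiple of \(G\).

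This function satisfies (5). By (14), rescaling the field does not change \(\nu\), so Lemma 6 applies. It gives \(G\wedge(Ax+b)=0\) on a ball, and therefore identically. Thus \(g\) is a multiple of \(Ax+b\) wherever \(G\) and \(Ax+b\) are nonzero. This is \((A_0)\).

**Passage to \(m\ge2\).** If \(r_1(f)\le3\), the result just proved suffices, since \((R_1)\) implies \((R_m)\) and \((L_1)\) implies \((L_m)\). Otherwise, there is \(t\in(0,1)\) such that

\[
F(x,y)=N_x+N_y+N_{(1-t)x+ty}
\]

has dimension five for all \((x,y)\) in a product of two open balls.

A line and \(m-1\) further points lie in an \(m\)-flat, for which \(\dim\Sigma\le2m+2\). Hence no \(m-1\) normals form a direct sum with \(F(x,y)\). Since \(5+2(m-1)\le n+1\), Lemma 3 gives a transversal \(K(x,y)\supset F(x,y)\) of dimension at most \(m+3\).

Let \(K\) be any transversal, and suppose \(\hat x,\hat y\) span a space of dimension \(e\ge1\) modulo \(K\). At most one point \(z\) of their line has \(\hat z\in K\). At the other noncritical points, \(N_z\subset K+\mathbb R\hat z\). By continuity, \(F(x,y)\subset K+\operatorname{Span}\{\hat x,\hat y\}\). Therefore

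\[
\dim\bigl(K\cap K(x,y)\bigr)\ge5-e. \tag{15}
\]

Start with \(K_1=K(x,y)\), and move \(y\) to a nearby \(y'\) with \(\hat y'\notin K_1\). By (15) with \(e=1\), the sum \(K_1+K(x,y')\) has dimension at most \(2m+2\le n\). So \(K_2=K_1\cap K(x,y')\) is a transversal. It omits \(\hat y'\), so \(\dim K_2\le m+2\).

Next, choose \(x'',y''\) in the two balls with \(\hat x'',\hat y''\) independent modulo \(K_2\). By (15) with \(e=2\), the sum \(K_2+K(x'',y'')\) again has dimension at most \(2m+2\). The intersection is a transversal of codimension at least two in \(K(x'',y'')\). Its dimension is at most \(m+1\), and Lemma 1 completes the proof. ∎

We now allow \(j\) additional dimensions. In the hypothesis, they may depend on the flat in any way. The conclusion shows that fixed vectors, and at most one vector of the form \(x-c\), account for them.

**Theorem 2.** *Suppose Assumption 1 holds and \(0\le j<m\). Suppose that at some noncritical point \(p\) the Hessian exists and*

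\[
\operatorname{rank}(H_p-\mu I)\ge5m+2\qquad\text{for all }\mu\in\mathbb R. \tag{16}
\]

*Then \(r_m(f)\le2m+1+j\) if and only if \(f\) satisfies \((A_j)\) or, when \(j\ge1\), \((B_j)\).*

*Proof.* Only necessity remains. By hypothesis, \(\dim\Sigma(\Lambda)\le2m+2+j\) for every \(m\)-flat.

Define a linear map \(M:V\to V\) by \(M\hat x=g(p)+H_p(x-p)\). Lemma 4 and (16) give the following fact.

\((*)\) If \(C\subset V\) and \(\dim C\le5m+1\), then \(\hat x\) and \(M\hat x\) are independent modulo \(C\) for all \(x\) outside a proper algebraic set.

Indeed, otherwise some \(M-\mu I\) would have its range in \(C\).

*Step 1: a fixed subspace.* Start with \(C=N_p\). Whenever some \(x\in U\) makes \(\hat x,M\hat x,g(x)\) independent modulo \(C\), add these three vectors to \(C\).

Suppose this could be done \(j+1\) times. By \((*)\), we could then add \(m-j-1\) further independent pairs \(\hat x,M\hat x\), reaching dimension \(2m+3+j\). The \(m\) chosen points lie with \(p\) in an \(m\)-flat \(\Lambda\). All the vectors belong to \(\Sigma(\Lambda)\), since \(H_p(x-p)\) is a limit of difference quotients along \(\Lambda\). This is a contradiction.

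The process therefore stops with \(\dim C\le3j+2\). Let \(O\subset U\) be the dense open set on which \(\hat x,M\hat x\) are independent modulo \(C\). On \(O\),

\[
g(x)=u(x)\hat x+w(x)M\hat x+\lambda(x),\qquad\lambda(x)\in C, \tag{17}
\]

with locally Lipschitz coefficients.

The function \(w\) is not identically zero. To see this, take \(p+d\in O\). Modulo \(C\), equation (17) at \(p+td\) reads \(tH_pd+o(t)=t(ud+wH_pd)\). Hence \(w\to1\) as \(t\downarrow0\).

*Step 2: reduction to \(j\) dimensions.* Choose \(x_0\in O\) at which \(w\ne0\) and \(g\) is differentiable. Let \(B:V\to C\) be the linear map for which \(B\hat x\) is the first-order Taylor polynomial of \(\lambda/w\) at \(x_0\). With \(Q=M+B\) and \(\delta=\lambda-wB\hat x\), we have

\[
g(x)=u\hat x+wQ\hat x+\delta(x),\qquad \delta(x)=o(\|x-x_0\|). \tag{18}
\]

Let \(\Lambda\) be a flat through \(x_0\). For \(x\in\Lambda\) near \(x_0\), the vector \(Q\hat x+\delta(x)/w(x)\) belongs to \(\Sigma(\Lambda)\). Taking its value and derivatives at \(x_0\) shows that \(Q\hat x\in\Sigma(\Lambda)\) for all \(x\in\Lambda\). Hence \(\delta(x)\in\Sigma(\Lambda)\) on \(\Lambda\cap O\).

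Suppose \(\delta(x_1),\dots,\delta(x_{j+1})\) were independent. Perturb these points and add further ones so that all \(\hat x_i,Q\hat x_i\), \(0\le i\le m\), are independent modulo \(C\). This is possible by \((*)\), because \(Q\equiv M\) modulo \(C\) and \(\dim C+2m\le5m-1\). Their flat then has \(\dim\Sigma\ge2m+3+j\), a contradiction.

Thus the values of \(\delta\) span a subspace \(\Delta\subset C\) of dimension at most \(j\).

*Step 3: symmetry of the Hessian.* Put \(E=\Delta\cap\mathbb R^n\). If \(\Delta=E\), move the origin to \(p\). Otherwise \(\Delta=\mathbb R\hat c\oplus E\), and we move the origin to \(c\). In both cases, \(\hat0\in C\).

Subtract from \(Q\hat x\) the multiple of \(\hat x\) that cancels its last coordinate. The result has the form

\[
P(x)=Ax+b+(l^Tx)x,
\]

and (18) becomes

\[
g=wP+\tilde u\,x+e(x),\qquad e(x)\in E, \tag{19}
\]

with \(\tilde u=0\) if \(\Delta=E\). Modulo \(C\), the vectors \(x,P(x)\) have the same span as \(\hat x,M\hat x\). Since \(3j+6\le5m+1\), fact \((*)\) shows that they are generically independent modulo \(E+S\), for any subspace \(S\subset\mathbb R^n\) of dimension at most four.

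Let \(\Theta=A-A^T\), regarded as a bivector. Differentiate (19), take the skew part, and project onto \(E^\perp\). Denoting projections by bars, we obtain almost everywhere on \(O\)

\[
\bar P\wedge\overline{\nabla w}+w(\bar\Theta+\bar x\wedge\bar l)+\bar x\wedge\overline{\nabla\tilde u}=0. \tag{20}
\]

Hence \(\bar\Theta\wedge\bar P\wedge\bar x=0\) almost everywhere near \(x_0\). This is a polynomial identity, so it holds for all \(x\).

At one point where \(\bar P,\bar x\) are independent, it shows that \(\bar\Theta\in\bigwedge^2S\) for some \(S\subset E^\perp\) of dimension at most four. At a point where they are independent modulo \(S\), it then gives \(\bar\Theta=0\).

Let \(\Pi\) be the orthogonal projector onto \(E^\perp\). Since \(\Pi A\Pi\) is symmetric, so is

\[
A_s=\Pi A+A^T\Pi-\Pi A\Pi,
\]

and \(\Pi A_s=\Pi A\). Put \(q(x)=\frac12x^TA_sx+b^Tx\).

If \(\Delta\ne E\), then \(\dim E\le j-1\), and (19) gives \(g\in\operatorname{Span}\{\nabla q,x\}+E\). This is \((B_j)\).

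If \(\Delta=E\), wedging (20) with \(\bar P\) gives the polynomial identity \(\bar x\wedge\bar l\wedge\bar P=0\). Generic independence modulo \(E+\mathbb Rl\) forces \(l\in E\). Hence \(P\) agrees modulo \(E\) with the gradient of \(q+\frac12(l^Tx)\|x\|^2\). This is \((A_j)\).

Both families are preserved by translation, so the proof is complete. ∎

## 5. Consequences and Examples

The convergence theorem of [2] concerns uniformly convex functions. For these, Theorem 1 has a global form, and it also describes the outcome of exact subspace minimization. For \(x\ne y\), let \(z(x,y)\) minimize \(f\) on \(y+\operatorname{Span}\{g(y),y-x,g(x)\}\).

**Corollary 1.** *Let \(f\) be uniformly convex on \(\mathbb R^n\), \(n\ge4\), with locally Lipschitz gradient. The following are equivalent.*

1. *\(r_1(f)\le3\).*
2. *For every \(x\) and \(d\), the point \(z(x,x+\alpha d)\) is the same for all real \(\alpha\) that give a three-dimensional subspace.*
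3. *Either \(f=\Phi(q)\), with \(q\) a strictly convex quadratic and \(\Phi\) strictly increasing, or \(f\) is invariant under all rotations about some line.*

*Proof.* Clearly 1 implies 2, and 3 implies 1 by Lemma 1.

Suppose 2 holds and 1 fails. There are points \(x_1,x_2,x_3\) on a line with direction \(d\) such that \(d,g(x_1),g(x_2),g(x_3)\) are independent. After a small translation, the line misses the minimizer \(x^*\).

Since \(z\) is symmetric in its arguments, the three points \(z(x_i,x_{i'})\) coincide. The corresponding flats intersect exactly in the line, so the common point \(z\) lies on it. The vector \(g(z)\) is nonzero and orthogonal to \(d\) and \(g(x_1)\). Thus \(z\ne x_1\), and the pair \(x_1,z\) gives a three-dimensional subspace. Condition 2 yields \(z(x_1,z)=z\). Hence \(g(z)\perp g(z)\), a contradiction.

Finally, assume 1 and apply Theorem 1. Uniform convexity excludes \((L_1)\), and \((R_1)\) gives the rotational invariance. Under \((A_0)\), \(q\) is nonconstant and \(g\wedge\nabla q=0\). The level sets of \(f\) are connected, so \(q=\Psi(f)\) for some function \(\Psi\).

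After changing the sign of \(q\) if necessary, \(\Psi(t)>q(x^*)\) for some \(t>f(x^*)\). Every line through \(x^*\) meets \(\{f=t\}\) on both sides of \(x^*\), so \(q\) is strictly convex. On such a line, two points with equal values of \(f\) are symmetric about the line minimizer of \(q\). Letting both points tend to \(x^*\) shows that \(x^*\) minimizes \(q\). Both functions therefore increase strictly along rays from \(x^*\), and we may take \(\Phi=\Psi^{-1}\). ∎

**Wolfe steps.** If \(f\) is real analytic on \(\mathbb R^n\), it suffices to check (5) on a nonempty open set of quadruples \((x,d,\alpha,\alpha')\). For such functions, restricting to a nonempty set of steps defined by strict Wolfe inequalities does not enlarge the class.

**The Yuan–Stoer plane.** All the spaces \(\operatorname{Span}\{g_{k+1},s_k\}\) along each line lie in one plane exactly when \(r_1(f)\le2\). For \(n\ge3\), Lemmas 1 and 3 show that this is equivalent to \((R_0)\) or \((L_0)\). These are the locally radial functions and the functions of one linear form.

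**One additional dimension.** Let \(m\ge2\), and suppose Assumption 1 and (16) hold. By Theorem 2, \(r_m(f)\le2m+2\) exactly when, locally on a dense open set, \(f\) has one of the forms

\[
\Phi(q,\ell),\qquad \Phi\bigl(q,\|x-c\|^2\bigr),\qquad \Phi\bigl(q+\ell\|x\|^2,\ \ell\bigr),
\]

with the same form and the same \(q,\ell,c\) throughout. The first is the extended conic form of [9]. The second includes the regularized models of [11]. We have not seen the third used as a model.

The following examples show the role of the hypotheses.

**Example 1.** If \(n\le2m+1\), every function has \(r_m(f)\le2m+1\). The dimension bound in Theorem 1 is therefore the least for which the condition is a restriction.

**Example 2.** Place smooth radial bumps at the vertices of a triangle in \(\mathbb R^n\), \(n\ge4\), with supports so small that no line meets all three. Their sum has \(r_1(f)\le3\). No nonzero affine field is radial about two different centers, and an axis would have to contain all three vertices. The gradients also span \(\mathbb R^n\). Thus Assumption 2 cannot be omitted from Theorem 1.

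**Example 3.** The function \(\|x\|^2+x_1^4\) satisfies \((R_1)\), but its level sets are not quadrics. Hence Theorem 2 needs some rank condition. We have not optimized the constant in (16).

**Example 4.** Every cubic polynomial has \(r_1(f)\le4\). For \(n\ge8\), the cubic \(\sum_i x_i^3\) satisfies (16) with \(m=1\) at any point with distinct coordinates. On a plane \(x+\operatorname{Span}\{d,e\}\), the space \(W\) is spanned by \(d\), \(e\), and the six coordinatewise quadratic monomials in \(x,d,e\). These eight vectors are generically independent, so \(r_2(f)=8\). By Lemma 1, neither \((A_1)\) nor \((B_1)\) holds. Thus Theorem 2 does not extend to \(j=m=1\).

## 6. Conclusion

Adding the previous gradient to the Yuan–Stoer plane makes the search subspace independent of the step length on quadratics. For uniformly convex functions with locally Lipschitz gradient in at least four variables, this independence extends exactly to the nonlinear scalings of quadratics and the functions with an axis of rotation. With at least two steps and under the rank condition (16), allowing one more dimension leads to the conic and radially regularized forms and to one further family. The case of one step and one additional dimension, which contains all cubic polynomials, is not classified here.

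## Data Availability

No data or numerical experiments were used.
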